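# Exact worst-case losses of the multiple χ² bound in signal detection over sign-invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Gaussian vector in $\mathbb R^N$ with mean $f$ and covariance $\sigma^2 I_N$. Baraud (2002) tests $f=0$ by a Bonferroni combination of $\chi^2$ tests, and bounds its power from below by that of its best member. We determine by how much the best squared separation rate obtainable in this way, written $r\sigma^2$, can exceed the squared minimax rate when $r$ is large. Over solid sets of alternatives, the largest ratio is of order $\ln r/\ln\ln r$. Over solid $p$-convex sets with $0<p<2$, which include all $\ell_p$-bodies, it is of order $(\ln r/\ln\ln r)^{1-p/2}$. Over sign-invariant star-shaped sets it is of order $\ln r$, and this is attained by signals carried by an unknown binary subtree of a quaternary tree. The constants do not depend on $N$. We also show that Baraud's test for sparse signals is not rate-optimal.

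*Keywords:* Bonferroni procedure; $\ell_p$-body; minimax separation rate; model selection; signal detection; sparsity

## 1. Introduction

Suppose that we observe
$$Y_i=f_i+\sigma\varepsilon_i,\qquad i=1,\dots,N,$$
where $\sigma$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. Write $P_f$ for the law of $Y$, and fix $\alpha,\delta>0$ with $\alpha+\delta<1$. For $\mathcal F\subset\mathbb R^N$, the minimax separation rate $\rho(\mathcal F)$ is the infimum of the $\rho>0$ for which some level-$\alpha$ test of $f=0$ has power at least $1-\delta$ at every $f\in\mathcal F$ with $\|f\|\ge\rho$.

All the upper bounds in Baraud (2002) come from one construction, also used by Baraud, Huet and Laurent (2003). A *collection* is a finite family of linear spaces $S_m$, with levels $\alpha_m>0$ such that $\sum_m\alpha_m\le\alpha$. Let $\Pi_m$ be the orthogonal projector onto $S_m$, and let $\phi_m$ be the level-$\alpha_m$ test that rejects for large values of $\|\Pi_mY\|^2$. The test $\max_m\phi_m$ is of level $\alpha$, and
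$$P_f\big[\max_m\phi_m=0\big]\le\min_mP_f[\phi_m=0].\tag{1}$$
We say that the collection *certifies* $f$ if the right-hand side is at most $\delta$. By the proof of Theorem 2 in Baraud (2002), this holds as soon as, for some $m$,
$$\|\Pi_mf\|^2>\sigma^2\Big[2\sqrt{5\dim(S_m)\ln(1/(\alpha_m\delta))}+8\ln(1/(\alpha_m\delta))\Big].\tag{2}$$

Let $\rho_{\rm lin}(\mathcal F)$ be the infimum of the $\rho>0$ for which some collection certifies every $f\in\mathcal F$ with $\|f\|\ge\rho$. Define $\rho_{\rm co}(\mathcal F)$ in the same way, allowing only spaces spanned by coordinate vectors, as Baraud does. Then
$$\rho^2(\mathcal F)\le\rho^2_{\rm lin}(\mathcal F)\le\rho^2_{\rm co}(\mathcal F)\le C\sqrt N\sigma^2.\tag{3}$$
We ask how far the best result of this method can be improved by using arbitrary tests.

The answer depends on the geometry of $\mathcal F$. We call $\mathcal F$

- *sign-invariant* if it is stable under changes of sign of the coordinates;
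- *star-shaped* if $t\mathcal F\subset\mathcal F$ for $t\in[0,1]$;
- *solid* if $f\in\mathcal F$ and $|g_i|\le|f_i|$ for all $i$ imply $g\in\mathcal F$;
- *$p$-convex* if $\{(|f_i|^p)_i:f\in\mathcal F\}$ is convex. By convention, every set is $0$-convex.

With $r=16\vee(\rho_{\rm co}^2(\mathcal F)/\sigma^2)$, we obtain the following orders.

| Class of sets | Largest order of $\rho_{\rm co}^2/\rho^2$ | Attained by |
|---|---|---|
| solid and $p$-convex, $0<p<2$ | $(\ln r/\ln\ln r)^{1-p/2}$ | an $\ell_p$-ball |
| solid | $\ln r/\ln\ln r$ | sparse signals |
| sign-invariant and star-shaped | $\ln r$ | binary subtrees |

In each example the same loss holds for $\rho_{\rm lin}$, so no choice of linear spaces or levels avoids it.

Two restrictions should be kept in mind. Our general bounds do not cover sets without sign symmetry. Also, a lower bound on $\rho_{\rm lin}$ concerns the power guaranteed by (1), which may be smaller than the actual power of the combined test. For Baraud's own test for sparse signals we treat the actual power as well.

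Baraud (2002) showed that a single $\chi^2$ test is rate-optimal over an ellipsoid, and Li and Neykov (2023) extended this to quadratically convex orthosymmetric sets. For sparse signals and for $\ell_p$-bodies with $p<2$, Baraud's bounds differ by logarithmic factors. Such factors also appear in Laurent, Loubes and Marteau (2012) and in Jia and Polyanskiy (2025). The minimax rates for sparse signals and $\ell_p$-balls were found by Collier, Comminges and Tsybakov (2017), using a thresholded statistic. For general alternatives, Abdalla, Paouris and Vershynin (2026) studied the second-moment lower bound, and Zheng and Wang (2026) proved that its optimum over priors gives the detection radius up to constants. These works study the minimax rate itself, whereas our subject is its distance from the best rate certified through (1).

Section 2 deals with solid sets and Section 3 with the tree example. The longer proofs are in Sections 4 and 5.

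We write $K(\nu,\mu)$ for the Kullback–Leibler divergence and $\mathsf I$ for mutual information. For $u\in\mathbb R_+^N$ and $m\subset\{1,\dots,N\}$, we set $u(m)=\sum_{i\in m}u_i$ and call $\sum_iu_i$ the mass of $u$. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $\alpha$, $\delta$ and $p$. In all proofs we take $\sigma=1$.

## 2. Solid sets

### 2.1. Lower bounds

**Theorem 1.** *Let $0\le p<2$, and let $\mathcal F\subset\mathbb R^N$ be solid and $p$-convex. With $r=16\vee(\rho^2_{\rm co}(\mathcal F)/\sigma^2)$,*
$$\rho^2(\mathcal F)\ge c\Big(\frac{\ln\ln r}{\ln r}\Big)^{1-p/2}\rho_{\rm co}^2(\mathcal F).$$

The theorem applies to every $\ell_p$-body with $p<2$, whatever its semi-axes. For these sets, Propositions 5 and 6 of Baraud (2002) bound the loss by $C(\ln N)^{1-p/2}$. Theorem 1 replaces the dimension by the squared rate $r\le C\sqrt N$ and gains an iterated logarithm. With $p=1$, it applies to every convex sign-invariant set.

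### 2.2. Optimality of the lower bounds

Let $\mathcal S_{k,N}$ be the set of signals with at most $k$ non-zero coordinates. For $0\le p<2$, with the convention $0^0=0$, let
$$\mathcal B_{p,N}=\Big\{f\in\mathbb R^N:\ \sum_i|f_i/\sigma|^p\le\sqrt N(\ln N)^{p/2-1}\Big\}.$$

**Theorem 2.** *For all $1\le k\le N$,*
$$\rho_{\rm lin}^2(\mathcal S_{k,N})\asymp\rho_{\rm co}^2(\mathcal S_{k,N})\asymp\big[k\ln(eN/k)\wedge\sqrt N\big]\sigma^2.\tag{4}$$
*For $0\le p<2$ and $N$ large enough,*
$$\rho_{\rm lin}^2(\mathcal B_{p,N})\asymp\rho_{\rm co}^2(\mathcal B_{p,N})\asymp\sqrt N\sigma^2,\qquad\rho^2(\mathcal B_{p,N})\asymp\Big(\frac{\ln\ln N}{\ln N}\Big)^{1-p/2}\sqrt N\sigma^2.\tag{5}$$

The last rate in (5) is due to Collier, Comminges and Tsybakov (2017), and we include a short proof for completeness. By (5), Theorem 1 is sharp for every $p$. By (4), the upper bound in Proposition 2 of Baraud (2002) is the best that any collection can certify.

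The test of that proposition rejects when the global $\chi^2$ test rejects at level $\alpha/2$, or when the $\chi^2$ test on some set of $k$ coordinates rejects at level $\alpha/(2\binom Nk)$. Baraud asked whether it is suboptimal when $k$ is of order $\sqrt N/\ln N$. It is.

**Proposition 1.** *Let $k=\lfloor\sqrt N/\ln N\rfloor$, with $N$ large enough. The test just described has power less than $1-\delta$ at some $f\in\mathcal S_{k,N}$ with $\|f\|^2\ge c\sqrt N\sigma^2$. Its squared separation rate therefore exceeds $\rho^2(\mathcal S_{k,N})$ by a factor of order $\ln N/\ln\ln N$.*

## 3. Detecting a binary subtree

### 3.1. The problem of interest

Index the coordinates by the nodes of the complete quaternary tree with $h$ levels, so that $N=(4^h-1)/3$. A *binary subtree* contains the root and exactly two children of each of its nodes above the last level. It has $2^h-1$ nodes. Let $\mathcal T_h$ be the set of $f$ such that $|f_v|$ is constant on some binary subtree and zero elsewhere. This set is sign-invariant and star-shaped. One may think of wavelet coefficients located along an unknown Cantor set of dimension $1/2$.

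**Theorem 3.** *For all $h\ge1$,*
$$\rho_{\rm lin}^2(\mathcal T_h)\asymp\rho_{\rm co}^2(\mathcal T_h)\asymp2^h\sigma^2,\qquad\rho^2(\mathcal T_h)\asymp\frac{2^h}{h}\sigma^2.$$

The intersection of two independent uniform binary subtrees is a critical branching process. It reaches a size of order $h^2$ with probability of order $1/h$, and the test below exploits these large intersections. Detection of a single path in a tree was studied by Arias-Castro *et al.* (2008). A recursion of the same type as (6) below, with the same scale $1/h$, occurs for hierarchical polymers in Alberts, Clark and Kocić (2017).

### 3.2. Upper bound

We prove here that $\rho^2(\mathcal T_h)\le C2^h/h$. Fix an integer $n\ge80/(\alpha\wedge\delta)$, and set $\lambda^2=16n/h$ and $\eta=\lambda^4/2$. By (3), we may assume that $\lambda^2\le1/10$. Define $M_v^{(0)}=1$ and
$$M_v^{(j+1)}=\Big(1+\frac{\lambda^2}2(Y_v^2-1)\Big)\cdot\frac16\sum_{\{a,b\}}M_a^{(j)}M_b^{(j)},$$
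where the sum runs over the six pairs of children of $v$. For $j=0$, the average is understood to be 1. Each $M_v^{(j)}$ is positive and non-decreasing in every $|Y_i|$. Let $x_0=0$ and
$$1+x_{j+1}=(1+\eta)(1+x_j+x_j^2/6).\tag{6}$$

With $W_a=M_a^{(j)}-1$, the average equals $1+\frac12\sum_aW_a+\frac16\sum_{\{a,b\}}W_aW_b$. Hence $M_v^{(j)}$ has mean 1 and variance $x_j$ when $f$ vanishes at $v$ and at its descendants.

Now let $f\in\mathcal T_h$ have amplitude $\lambda$, and let $v$ belong to its support. By induction, $M_v^{(j)}$ has mean $1+x_j$. Call its variance $y_j$. The average in the definition of $M_v^{(j+1)}$ has variance
$$2y_j\Big(\frac12+\frac{x_j}6\Big)^2+2x_j\Big(\frac12+\frac{x_j}3\Big)^2+\frac{y_j^2+4x_jy_j+x_j^2}{36}.$$
If $x_j\le1/10$ and $y_j\le2x_j$, this is at most $1.7x_j$. The other factor is independent of the average, with mean $1+\eta$ and variance $\eta(1+2\lambda^2)$. It follows that $y_{j+1}\le1.8x_j+1.5\eta\le2x_{j+1}$.

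Let $\ell$ be the first index with $x_\ell>1/10$, so that $y_\ell\le2x_\ell$. After $\lceil\lambda^{-2}\rceil$ steps we have $x_j\ge\lambda^2/2$. From then on, $1/x_j$ decreases by at least $1/7$ at each step as long as $x_j\le1/10$. Thus $\ell\le16/\lambda^2=h/n$, and we may define
$$T=\sum_{j=0}^{n-1}2^{-j\ell}\sum_{v\text{ at depth }j\ell}\big(M_v^{(\ell)}-1\big).$$

The summands involve disjoint sets of observations. Under $P_0$, $T$ has mean 0 and variance $nx_\ell$. Under $P_f$, it has mean $nx_\ell$ and variance at most $2nx_\ell$. By Chebyshev's inequality, the test $\mathbf 1\{T\ge nx_\ell/2\}$ has both error probabilities at most $80/n$. Since $|Y_i|$ is stochastically increasing in $|f_i|$, the same holds for all larger amplitudes. Hence $\rho^2(\mathcal T_h)\le\lambda^22^h$. $\square$

### 3.3. Optimality of the example

The tools used for Theorem 1 also show that no sign-invariant star-shaped set has a loss of larger order.

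**Proposition 2.** *If $\mathcal F\subset\mathbb R^N$ is sign-invariant and star-shaped, then $\rho^2(\mathcal F)\ge c\,\rho^2_{\rm co}(\mathcal F)/\ln r$, with $r$ as in Theorem 1.*

## 4. Proof of Theorems 2 and 3 and Proposition 1

### 4.1. A method for bounding $\rho_{\rm lin}$ from below

**Lemma 1.** *Let $X$ be a random vector with finitely many values. Suppose that, for a universal constant $C_0$ and every orthogonal projector $\Pi$, of rank $D$ say,*
$$\ln\mathrm E\,e^{\theta\|\Pi X\|^2}\le C_0(1+\theta^2D),\qquad0\le\theta\le1/16.\tag{7}$$
*Then there is a constant $c\le1$ such that no collection certifies all the values of $cX$.*

**Proof.** Fix a member $m$ of a collection, and put $D=\dim S_m$, $L=\ln(e/\alpha_m)$ and $z=\|\Pi_mf\|^2$. The law of $\|\Pi_mY\|^2$ depends on $f$ only through $z$. Its divergence from the null law is at most
$$(z/2)\wedge(z^2/(2D)).\tag{8}$$
The first bound is the divergence of the Gaussian shift. For the second, replace $\Pi_mf$ by a vector with $D$ independent symmetric coordinates $\pm\sqrt{z/D}$. The divergence is then at most the logarithm of the second moment of the likelihood ratio, which is $D\ln\cosh(z/D)$.

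Suppose that $P_f[\phi_m=0]\le\delta$. Then (8) is at least the divergence between the Bernoulli laws with parameters $1-\delta$ and $\alpha_m$. This is at least $cL$, because $\alpha_m\le\alpha<1-\delta$. So $z\ge c_1(\sqrt{DL}+L)$ for some $c_1>0$.

On the other hand, (7) with $\theta=(1\wedge\sqrt{L/D})/16$ gives
$$\mathrm P\big[\|\Pi_mX\|^2\ge C_1(\sqrt{DL}+L)\big]\le e^{-L}.$$
If $c^2C_1\le c_1$, the probability that $cX$ is certified is at most $\sum_m\alpha_m/e<1$. $\square$

To check (7), we use the decoupling argument of Rudelson and Vershynin (2013). Suppose that $X=\sum_jX_j$, where the $X_j$ are independent and satisfy $\mathrm Ee^{\langle u,X_j\rangle}\le e^{\|u\|^2/2}$ for all $u$. This may hold conditionally on some other variable. Write
$$\|\Pi X\|^2=A+O,\qquad A=\sum_j\|\Pi X_j\|^2.$$
The term $O$ is the average, over all sets $J$ of indices, of $4\langle\sum_{j\in J}X_j,\Pi\sum_{j\notin J}X_j\rangle$. Apply Jensen's inequality, and then replace the two sums in turn by independent standard Gaussian vectors. For $\theta\le1/8$ this gives
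$$\mathrm Ee^{\theta O}\le(1-16\theta^2)^{-D/2}\le e^{16\theta^2D}.$$
By the Cauchy–Schwarz inequality, (7) therefore follows from
$$\ln\mathrm Ee^{\theta A}\le C(1+\theta^2D),\qquad0\le\theta\le1/8.\tag{9}$$

### 4.2. Proof of Theorem 3

Draw a binary subtree uniformly, and let $X$ have independent symmetric signs on it and zeros elsewhere. Given the subtree, the coordinates satisfy the conditions above, and $A$ is the sum of the $\Pi_{vv}$ over the subtree. These weights lie in $[0,1]$, and their sum over the whole tree is $D$.

Fix $\theta\le1/8$. For $x\ge0$, define
$$\omega(x)=\sqrt{1+x}-1,\qquad a(x)=5\theta\omega(x)\wedge\tfrac12,$$
$$s(x)=a(x)+\theta(1\wedge x),\qquad g(x)=s(x)+800\theta^2x.$$
With $\Lambda(y)=\ln((1+e^y)/2)$, we claim that
$$\Lambda(g(x))\le a(4x)/4+800\theta^2x.\tag{10}$$
The function $\gamma(y)=y-\Lambda(y)$ is increasing, and satisfies $\gamma(y)\ge y/2-y^2/8$ and $\gamma(2)\ge1/2$. We distinguish two cases.

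Suppose first that $5\theta\omega(4x)\le1/2$. The function $\omega(4x)/2-\omega(x)$ is concave and increasing, vanishes at 0 and exceeds $1/5$ at 1. Hence $s=s(x)\le a(4x)/2\le1/4$. Moreover $s\le6\theta\sqrt x$, so $\gamma(g(x))\ge\gamma(s+s^2)\ge s/2$. This gives (10).

Otherwise $a(4x)=1/2$ and $\theta^2x>1/400$. Then $\gamma(g(x))\ge1/2$ and $s(x)\le5/8$, which gives (10) again.

Let $x_v$ be the total weight of $v$ and all its descendants. Given that $v$ is selected, let $A_v$ be the weight of the selected nodes among them. We show by induction from the leaves that $\ln\mathrm Ee^{\theta A_v}\le g(x_v)$. This is clear at a leaf. At any other node, a given set of $j$ children is selected with probability at most $2^{-j}$. Expanding the product over the children $b$ of $v$, and using (10) and the concavity and monotonicity of $a$, we get
$$\ln\mathrm Ee^{\theta A_v}\le\theta\Pi_{vv}+\sum_b\Lambda(g(x_b))\le\theta(1\wedge x_v)+a(x_v)+800\theta^2x_v=g(x_v).$$
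At the root, this is at most $1+800\theta^2D$, which proves (9).

Lemma 1 now yields $\rho_{\rm lin}^2(\mathcal T_h)\ge c2^h$, and (3) gives $\rho^2_{\rm co}(\mathcal T_h)\le C2^h$. The bounds on $\rho(\mathcal T_h)$ follow from Section 3.2 and Proposition 2. $\square$

### 4.3. Proof of Theorem 2

The upper bound in (4) follows from (3), and from (2) applied to all sets of $k$ coordinates with equal levels.

For the lower bound, we may assume that $k\ln(eN/k)\le2\sqrt N$. Otherwise we replace $k$ by the largest integer with this property, which satisfies $k\ln(eN/k)\ge\sqrt N$.

Take $k$ disjoint blocks of $b=\lfloor N/k\rfloor$ coordinates, and let $\lambda^2=\ln(eb)/4$. Independently for each $j$, let $X_j$ have one entry $\pm\lambda$, with uniform sign and uniform position in block $j$. Then
$$\mathrm Ee^{\langle u,X_j\rangle}\le1+\frac{\cosh(\lambda\|u\|)-1}{b}\le e^{\|u\|^2/2}.$$
To see the last inequality, put $x=\lambda\|u\|$. The middle term is at most $e^x$, which suffices if $x\ge\ln(eb)/2$. It is also at most $1+x^2e^x/(2b)$, which suffices otherwise.

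Since $\Pi_{ii}\in[0,1]$ and $\sum_i\Pi_{ii}=D$, convexity gives, for $\theta\le1/8$,
$$\ln\mathrm Ee^{\theta A}\le\frac Db\big(e^{\theta\lambda^2}-1\big)\le\frac{\theta\lambda^2D}b+\frac{\lambda^4e^{\lambda^2/8}}{2b}\theta^2D\le\theta\sqrt D+C\theta^2D.$$
Here we used $\lambda^2\sqrt N/b\le1$. Thus (9) holds. As $\|X\|^2\ge k\ln(eN/k)/8$, Lemma 1 proves (4).

For $k=\lfloor\sqrt N/\ln N\rfloor$, the values of $cX$ belong to $\mathcal B_{p,N}$. This proves the first part of (5), and Theorem 1 then gives the lower bound on $\rho(\mathcal B_{p,N})$.

For the upper bound, let $\tau^2=16\ln\ln N$, $\psi(y)=(y^2-\tau^2)_+$ and $T=\sum_i[\psi(Y_i)-\mathrm E\psi(\varepsilon_i)]$. Under $P_0$, $T$ is centred with variance at most $CNe^{-\tau^2/4}=CN/\ln^4N$.

Given $f$, let $J=\{i:|f_i|\ge2\tau\}$ and $z=\sum_{i\in J}f_i^2$. For $i\in J$, use $\psi(Y_i)\ge Y_i^2-\tau^2$. For $i\notin J$, the variable $\psi(Y_i)$ stochastically dominates $\psi(\varepsilon_i)$. So $T$ dominates a variable with mean at least $3z/4$ and variance at most $5z+CN/\ln^4N$. By Chebyshev's inequality, a level-$\alpha$ test based on $T$ has power at least $1-\delta$ whenever $z\ge C\sqrt N/\ln^2N$. Finally, for $f\in\mathcal B_{p,N}$,
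$$z\ge\|f\|^2-(2\tau)^{2-p}\sqrt N(\ln N)^{p/2-1},$$
and the result follows. $\square$

### 4.4. Proof of Proposition 1

Let $f$ have $k$ coordinates equal to $c\sqrt{\ln N}$, with $c\le1/2$, and the others equal to 0. By (8) and Pinsker's inequality, the global test has power at most $\alpha$ if $c$ is small enough.

For $k\ge2$, we have $\mathrm P[\chi^2(k)>x]\ge e^{-x/2}$. The threshold of the remaining tests is therefore at least $2\ln\binom Nk$. For large $N$ this exceeds $ky+k$, where $y=2\ln(N/k)$. So one of these tests can reject only if $\sum_i(Y_i^2-y)_+\ge k$.

The zero coordinates contribute $O(Ne^{-y/2}/\sqrt y)=o(k)$ to the expectation of this sum. The others also contribute $o(k)$, since $f_i^2\le y/4$. By Markov's inequality, the total power is at most $\alpha+o(1)<1-\delta$. The last assertion follows from (5) with $p=0$, together with (2) for the global test. $\square$

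## 5. Proof of Theorem 1 and Proposition 2

We first turn the absence of a good collection into a prior on the squared signal. For solid sets, we then improve this prior by deleting half of its mass. Finally, we bound the second moment of the likelihood ratio.

In Sections 5.1 and 5.2, $R$ is larger than a suitable constant and $B=\ln R$. We set $\operatorname{pen}(m,L)=\sqrt{|m|L}+L$. Given a reference probability $\mu$ and a pair of random variables $(U,Z)$, where $U$ need not have law $\mu$, we write
$$J(U,Z)=\mathrm E\,K(P_{U|Z},\mu)=\mathsf I(U;Z)+K(P_U,\mu).$$

### 5.1. From collections to priors

The duality below is of the kind used for fractional expectation thresholds by Talagrand (2010) and Frankston *et al.* (2021). The rounding combines random sampling with Maurey's empirical method.

**Lemma 2.** *Let $\mathcal U\subset\mathbb R_+^N$ consist of vectors of mass $R$. Let $\epsilon\in[1/R,1]$ and $L_0=\lceil\ln(B/\epsilon)\rceil$. At least one of the following holds.*

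(a) *There is a finite family of sets $m$, with weights $\Delta_m\ge1$ and $\sum_me^{-\Delta_m}\le1$, such that every $u\in\mathcal U$ satisfies $u(m)\ge\operatorname{pen}(m,\Delta_m)/28$ for some $m$.*

(b) *There is a finitely supported probability $\mu$ on $\mathcal U$ such that, for every random vector $U$ with values in its support, every random set $\hat m$ and every $\theta\in\,]0,1]$,*
$$\mathrm E\,U(\hat m)\le\epsilon R+\theta\,\mathrm E|\hat m|+\frac4\theta\big(L_0+J(U,\hat m)\big).\tag{11}$$

**Proof.** For an integer $L\ge L_0$, say that $(m,L)$ *catches* $u$ if
$$u(m)\ge\tau(m,L):=\epsilon R\vee\operatorname{pen}(m,L).$$
Only pairs with $L\le R$ and $|m|\le R^2$ can catch anything. Apply the minimax theorem to the finite game with payoff $e^L\mathbf 1\{(m,L)\text{ catches }u\}$. There are two possibilities.

*First case: there is a finitely supported $\mu$ under which each $(m,L)$ catches with probability at most $e^{-L}$.* Fix $m$, and let $\ell(u)$ be the least $L\ge L_0$ such that $(m,L)$ does not catch $u$. Then $\mathrm E_\mu e^{\ell/2}\le e^{L_0}$. By the entropy inequality, $\mathrm E_\nu\ell\le2L_0+2K(\nu,\mu)$ for every $\nu$. Also,
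$$u(m)\le\epsilon R+\theta|m|+2\ell(u)/\theta.$$
Conditioning on $\hat m$ gives (11).

*Second case: there is a probability on the pairs whose expected payoff is at least 1 for every $u$.* Let $\pi_L$ be the conditional law of $m$ given $L$. Since $\sum_{L\ge1}e^{-L}<1$, each $u$ is caught with $\pi_L$-probability at least $e^{-2L}$ for some $L$. We treat each $L$ separately.

Let $G=\{i:\pi_L(i\in m)\ge e^{-4L}\}$, so that $|G|\le R^2e^{4L}$. By Markov's inequality, for every $u\in\mathcal U$,
$$\pi_L\big(u(m\setminus G)>\epsilon R/4\big)\le4e^{-3L}.\tag{12}$$
Let $k=\lceil56L/\epsilon^2\rceil$. Let $\mathcal Z$ be the set of vectors equal to $R/k$ times a sum of at most $k$ coordinate vectors indexed by $G$, repetitions being allowed. Then $\ln|\mathcal Z|\le k\ln(|G|+1)\le e^{3L}$. For $z\in\mathcal Z$, put
$$\mathcal M_z=\{m:z(m)\ge\tau(m,L)-\epsilon R/2\}.$$
Draw $\lceil e^{6L}\rceil$ independent sets from $\pi_L$. With probability at least $1-\exp(e^{3L}-e^{4L}/2)>0$, the sample meets every $\mathcal M_z$ of measure at least $e^{-2L}/2$. Fix such a sample.

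Let $u$ be caught with $\pi_L$-probability at least $e^{-2L}$. Draw $k$ independent indices from $u/R$, keep those in $G$, and form the corresponding $z\in\mathcal Z$. By Hoeffding's inequality, for each $m$ the bound
$$|z(m)-u(m\cap G)|\le\epsilon R/4$$
fails with probability at most $2e^{-7L}$. Hence some $z$ satisfies this bound on all the sampled sets, and also outside a family of $\pi_L$-measure at most $e^{-3L}$. By (12), $\pi_L(\mathcal M_z)\ge e^{-2L}-5e^{-3L}\ge e^{-2L}/2$. Some sampled $m$ therefore lies in $\mathcal M_z$, and
$$u(m)\ge\tau(m,L)-3\epsilon R/4\ge\operatorname{pen}(m,L)/4.$$
Giving the sampled sets the weight $7L$ and taking the union over $L$ proves (a). $\square$

### 5.2. Exponential moments

We shall need priors satisfying
$$\ln\mathrm E\,e^{\langle w,V\rangle}\le H(1+\|w\|^2)\qquad\text{for all }w\in[0,1]^N.\tag{13}$$
Inequality (11) controls one level set of $w$ at a time, so summing over the level sets gives $H$ of order $B$. The main point of the next lemma is that deleting half of the mass reduces this to $\ln B$. The telescoping of mutual information in its proof is related to the conditioning argument of Raghavendra and Tan (2012).

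**Lemma 3.** *Let $\mu$ satisfy (11), and let $U$ have law $\mu$. For a universal constant $C_2\ge1$:*

(i) *If $\epsilon=1/R$, then $U/C_2$ satisfies (13) with $H=B$.*

(ii) *If $\epsilon=B^{-2}$, there is a map $u\mapsto\tilde u$, with $0\le\tilde u\le u$ and $\tilde u$ of mass $R/2$, such that $\tilde U/C_2$ satisfies (13) with $H=\ln B$.*

**Proof.** Put $T_s(w)=\{i:2^{-s-1}<w_i\le2^{-s}\}$ and $\theta_s=1\wedge H2^{-s}$. Then
$$\sum_{s\ge0}2^{-s}\theta_s|T_s(w)|\le4H\|w\|^2,\qquad2^{-s}/\theta_s=2^{-s}\vee H^{-1}.\tag{14}$$

For (i), apply (11) to the sets $T_s(w)$ with $s\le\log_2R$, taking $\theta=\theta_s$. The other coordinates contribute at most 1 to $\langle w,U\rangle$. For every $\nu$, (14) gives
$$\mathrm E_\nu\langle w,U\rangle\le C\big(B\|w\|^2+B+K(\nu,\mu)\big).$$
The variational formula for $\ln\mathrm E\exp$ proves (i). We prove (ii) in four steps.

*Step 1: reduction.* Consider finitely supported joint laws of $(U,w)$, where $U$ now has an arbitrary law on the support of $\mu$. Write $J=J(U,w)$. The quantity
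$$\mathrm E\langle w,\tilde U\rangle-C_2\big(H\,\mathrm E\|w\|^2+H+J\big)\tag{15}$$
is concave in the joint law. It is affine in the map $u\mapsto\tilde u$, which ranges over a compact convex set. By the minimax theorem, it suffices to find, for each joint law, a map making (15) non-positive. One map then works for all laws, and taking $w$ deterministic gives (ii) by the variational formula.

Fix a joint law, and let $\bar w(u)=\mathrm E[w\mid U=u]$. Let $v(u)$ be a median of the numbers $\bar w_i(u)$ under the weights $u_i/R$. Choose $\tilde u$ supported on $\{i:\bar w_i(u)\le v(u)\}$, so that $\mathrm E\langle w,\tilde U\rangle\le R\,\mathrm Ev(U)$.

Divide the values of $u$ into classes: one where $v(u)<1/R$, and the others according to the dyadic interval containing $v(u)$. The first class contributes at most 1. There are $O(B)$ classes, so conditioning on the class increases $J$ on average by at most $\ln(CB)\le CH$.

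We may thus assume that there is a number $v=2^{-j}\in[1/(2R),1]$ such that, almost surely, $U$ gives mass at least $R/2$ to $\{i:\bar w_i(U)\ge v\}$. We must show that
$$Rv\le C\big(H\,\mathrm E\|w\|^2+H+J\big).\tag{16}$$
We may also assume that $\mathrm E\|w\|^2\le R$, since (16) is otherwise immediate.

For $0\le s\le j$, let $n_s=2^{j-s}$ and $q_i^s(u)=\mathrm P[i\in T_s(w)\mid U=u]$. There are at most $2B$ values of $s$. Since $\bar w_i\le v/2+v\sum_sn_sq_i^s$, we have
$$\sum_s\sum_iU_i\big(1\wedge n_sq_i^s(U)\big)\ge R/4.\tag{17}$$

*Step 2: one random set for each scale.* Let $w^0,w^1,\dots$ be conditionally independent copies of $w$ given $U$. Put $W_n=(w^1,\dots,w^n)$ and $\iota(n)=\mathsf I(w^0;W_n)$. The function $\iota$ is non-decreasing, and $0\le\iota\le J$. Set
$$a_s=\lfloor n_s/B\rfloor,\qquad b_s=\lceil2400B^2\rceil n_s,\qquad d_s=\iota(b_s)-\iota(a_s).$$
Each integer belongs to $O(\ln B)$ of the intervals $[a_s,b_s[$. Hence
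$$d_s\le J,\qquad\sum_sd_s\le CHJ.\tag{18}$$

Given $(U,W_{b_s})$, draw $n_s$ independent vectors from the conditional law of $w^0$ given $W_{b_s}$ alone. Let $\hat m_s$ be the union of their sets $T_s$. Each of these vectors has the same law as $w$, and its mutual information with $W_{b_s}$ given $W_{a_s}$ equals $d_s$. Also, $\mathsf I(U;W_{a_s})\le a_sJ$. The chain rule and conditional independence give
$$\mathrm E|\hat m_s|\le n_s\mathrm E|T_s(w)|,\qquad J(U,\hat m_s)\le J+a_sJ+n_sd_s.\tag{19}$$

*Step 3: the mass of these sets.* Fix $s$ and omit it from the notation. Let $\zeta=1/(100Bn)$, so that $b\zeta\ge24B$. Let $F_i$ be the proportion of the sets $T(w^1),\dots,T(w^b)$ that contain $i$.

If $bF$ is binomial with parameters $b$ and $q$, Markov's inequality for $2^{bF}-1$ gives
$$\mathrm P[F>2q+\zeta]\le2bq\,2^{-b\zeta}.$$
The event $\{F<q/2-\zeta\}$ is empty unless $q>2\zeta$. In that case its probability is at most $e^{-bq/8}\le bq\,e^{-b\zeta/4}$.

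Let $\Omega$ be the event that $q_i(U)/2-\zeta\le F_i\le2q_i(U)+\zeta$ for all $i$. Since $\mathrm E\sum_iq_i(U)=\mathrm E|T(w)|\le16R^3$,
$$\mathrm P(\Omega^c)\le48\,bR^3e^{-6B}\le1/R.$$
With probability at least $1-3/R$, the event $\Omega$ holds and $\mathrm P(\Omega\mid W_b)\ge1/2$. In that case, for all $i$,
$$\hat q_i:=\mathrm E[q_i(U)\mid W_b]\ge(F_i-\zeta)/4\ge q_i(U)/8-\zeta/2.$$
Given $(U,W_b)$, the set $\hat m$ contains $i$ with probability at least $(1\wedge n\hat q_i)/2$. Therefore
$$\mathrm E\,U(\hat m)\ge\frac1{16}\mathrm E\sum_iU_i\big(1\wedge nq_i(U)\big)-\frac R{400B}-3.$$
Summing over $s$ and using (17), we obtain
$$\sum_s\mathrm E\,U(\hat m_s)\ge R/64-R/200-6B\ge R/100.\tag{20}$$

*Step 4: conclusion.* Apply (11) to $\hat m_s$ with $\theta=\theta_s$, and multiply by $v=2^{-s}/n_s$. By (19),
$$v\,\mathrm E\,U(\hat m_s)\le\frac{Rv}{B^2}+2^{-s}\theta_s\mathrm E|T_s(w)|+4\big(2^{-s}\vee H^{-1}\big)\Big(\frac{L_0+J}{n_s}+\frac JB+d_s\Big).$$
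Sum over $s$, using (14), (18), (20), $\sum_s1/n_s\le2$ and $L_0\le4H$. This gives
$$Rv/100\le2Rv/B+4H\,\mathrm E\|w\|^2+C(H+J),$$
and (16) follows for large $R$. $\square$

### 5.3. The second moment

The next proof follows the method of Gross (1975), in which entropy is absorbed by increasing the exponent of a norm.

**Lemma 4.** *Let $V$ take finitely many values in $\mathbb R_+^N$, all of mass at most $R$, where $R\ge1$. Suppose that $V$ satisfies (13) with $H\ge1$, and let $V'$ be an independent copy of $V$. If $0<t\le1/2$ and $tHR^{8t}\le1$, then*
$$\mathrm E\prod_i\cosh\big(t\sqrt{V_iV_i'}\big)\le e^{3tH}.$$

**Proof.** Let $\mu$ be the law of $V$, and let $\Phi=\sum_i\ln\cosh(t\sqrt{V_iV_i'})$. For $x\in[0,1]$, set $q(x)=1/(1-tx)$ and
$$\Gamma(x)=\sup_{g\ge0,\ g\ne0}\frac{\mathrm E[g(V)g(V')e^{x\Phi}]}{\|g\|^2_{q(x)}},$$
where norms are taken under $\mu$. Then $\Gamma(0)=1$, and it suffices to show that $\Gamma(1)\le e^{3tH}$.

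Fix $x$ and $g$, and write $q=q(x)$. Let $\nu$ be the probability proportional to $g^q\mu$. Put $u=\mathrm E_\nu V$, $K=K(\nu,\mu)$ and $m=\{i:u_i\ge2H\}$. The entropy inequality and (13), with $w_i=1\wedge(u_i/(2H))$, give
$$\frac{u(m)}2+\frac1{4H}\sum_{i\notin m}u_i^2\le H+K.\tag{21}$$
Since $V_i\le R$, we have $\|V_i\|_{L^q(\nu)}\le u_i^{1-t}R^t$. Separating the indices with $u_i<R^{-3}$ from the others yields
$$\sum_{i\notin m}\|V_i\|^2_{L^q(\nu)}\le R^{8t}\Big(1+\sum_{i\notin m}u_i^2\Big).\tag{22}$$

As $\ln\cosh z\le z\wedge(z^2/2)$ for $z\ge0$, we have, for $y>0$,
$$1+y\Phi\le\Big(1+\frac{yt}2V(m)\Big)\Big(1+\frac{yt}2V'(m)\Big)+\frac{yt^2}2\sum_{i\notin m}V_iV_i'.$$
Apply the definition of $\Gamma(x)$ to the functions $g(1+ytV(m)/2)$ and $gV_i$. By (22), the assumption on $t$, and (21),
$$\begin{aligned}\mathrm E[g(V)g(V')e^{(x+y)\Phi}]&\le\Gamma(x)\|g\|_q^2\Big[1+yt\,u(m)+\frac{yt}{2H}\Big(1+\sum_{i\notin m}u_i^2\Big)+O(y^2)\Big]\\&\le\Gamma(x)\|g\|_q^2\exp\big(3tHy+2tKy+O(y^2)\big).\end{aligned}$$
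The remainder is uniform in $x$ and $g$, because $V$ is bounded and $q\in[1,2]$.

The function $a\mapsto\ln\|g\|_{1/a}$ is convex, with derivative $-K$ at $a=1/q$. Hence $\|g\|_q^2e^{2tKy}\le\|g\|^2_{q(x+y)}$, and
$$\Gamma(x+y)\le\Gamma(x)\exp\big(3tHy+O(y^2)\big).$$
Iterating with $y=1/n$ and letting $n\to\infty$ completes the proof. $\square$

### 5.4. Conclusion of the proofs

In both statements, $\mathcal F$ is sign-invariant and star-shaped. It contains signals of every norm less than $\rho_{\rm co}(\mathcal F)$. Testing against a single signal then shows that $\rho(\mathcal F)\ge c\wedge\rho_{\rm co}(\mathcal F)$. We may therefore assume that $\rho_{\rm co}(\mathcal F)$ exceeds a large constant.

Let $\kappa\le1$ be a small constant, and set
$$R=\kappa\rho^2_{\rm co}(\mathcal F)/2,\qquad B=\ln R,\qquad\mathcal U=\{(\kappa f_i^2)_i:f\in\mathcal F,\ \kappa\|f\|^2=R\}.$$
Suppose that case (a) of Lemma 2 holds, and take $\alpha_m=\alpha e^{-\Delta_m}$. For small $\kappa$, (2) then holds for every $f\in\mathcal F$ with $\|f\|^2=\rho_{\rm co}^2(\mathcal F)/2$. Since $\mathcal F$ is star-shaped, it also holds for every $f\in\mathcal F$ of larger norm. This contradicts the definition of $\rho_{\rm co}$. So case (b) holds, for both values of $\epsilon$ used in Lemma 3.

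Given a random $V\in\mathbb R_+^N$ and $t>0$, consider the prior $f_i=\xi_i\sqrt{tV_i}$, where the $\xi_i$ are independent symmetric signs. The second moment of its likelihood ratio under $P_0$ is $\mathrm E\prod_i\cosh(t\sqrt{V_iV_i'})$. If this is less than $1+4(1-\alpha-\delta)^2$, no level-$\alpha$ test has power at least $1-\delta$ on the whole support of the prior (Baraud 2002, Section 7.1).

*Proof of Proposition 2.* Take $V=U/C_2$ from Lemma 3(i), and $t=c/B$ with $c$ small. Lemma 4 bounds the second moment by $e^{3c}$. The prior is supported by $\mathcal F$, and $\|f\|^2=tR/C_2$. Hence $\rho^2(\mathcal F)\ge cR/\ln R$. $\square$

*Proof of Theorem 1.* Set
$$t=\frac{(2-p)\ln B}{64B},\qquad M=\lfloor t^{-p/2}\rfloor.$$
Let $V$ be the sum of $M$ independent copies of the vector $\tilde U/C_2$ from Lemma 3(ii). It has mass $MR/(2C_2)\le R^2$, and satisfies (13) with $H=M\ln B$. Moreover,
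$$tH(R^2)^{8t}\le t^{1-p/2}B^{(2-p)/4}\ln B,$$
which tends to 0 as $R\to\infty$. By Lemma 4, the second moment is as close to 1 as we wish.

It remains to check that the prior is supported by $\mathcal F$. For $p=0$, we have $M=1$, and this follows from solidity. For $p>0$, we have $t\le M^{-2/p}$. So there are $f^1,\dots,f^M\in\mathcal F$ such that, for all $i$,
$$|f_i|^p\le\frac1M\Big(\sum_{j=1}^M(f_i^j)^2\Big)^{p/2}\le\frac1M\sum_{j=1}^M|f_i^j|^p.$$
By $p$-convexity and solidity, $f\in\mathcal F$. Therefore
$$\rho^2(\mathcal F)\ge\frac{tMR}{2C_2}\ge c\,t^{1-p/2}R,$$
which is the stated bound, since $R\asymp r$. $\square$
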